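\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\alg}{\textsf{PRECISION}}
\newcommand{\algp}{\textsf{PRECISION}$^+$}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\nn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{PRECISION in Two Lemmas: A Short Convergence Proof for\\ Decentralized Constrained Min-Max Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized min-max problems with domain constraints arise in multi-agent fair learning and policy evaluation. For the nonconvex-strongly-concave case, Liu, Zhang, Lu and Liu proposed the algorithms \alg{} and \algp{} and stated an $\mathcal O(1/T)$ convergence rate. We give a short, self-contained proof of this rate, for the same algorithms and the same metric. It has two lemmas. The first bounds all network and sampling errors by the size of the local steps. The second treats the descent-ascent update as one inexact descent step on a single function. The original statement needs two corrections, as we show by counterexamples: the bound must include the initial disagreement of the local gradients, and the step-size conditions must change. Our conditions on the two step-sizes are sharp up to absolute constants.
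\end{abstract}

\section{Introduction}

Training data in machine learning (ML) are often held by many devices that can talk only to their neighbors. Decentralized learning lets such devices fit a common model without a server. When the model must also be fair or robust, or must evaluate a policy in reinforcement learning, the training problem often has a min-max form, with constraints on both variables.

Mathematically, an important tractable class consists of the problems that are nonconvex in the outer variable $x$ and strongly concave in the inner variable $y$ (NCX-SCV). For this class, Liu et al.~\cite{liu} introduced \alg, which combines proximal steps, gradient tracking and recursive variance reduction. Their main theorem says that a stationarity metric, averaged over $T$ iterations, is $\mathcal O(1/T)$.

Three difficulties make such results long to prove. First, the inner maximizer moves with $x$, and the usual remedy is a separate recursion for the distance to it. Second, the consensus, tracking and sampling errors feed into one another, and the usual remedy is a potential function with a tuned weight for each error. Third, proximal maps do not commute with averaging, so the network average does not follow a centralized algorithm.

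The contribution of this paper is a proof that needs neither remedy:
\begin{itemize}
\item We measure each error in one $L^2$ norm over agents, iterations and samples. The network analysis then reduces to the triangle inequality and a standard variance estimate (Lemma~\ref{lem:net}).
\item We prove one descent inequality for both variables (Lemma~\ref{lem:desc}). By convexity it can be checked one agent at a time. It is applied to a copy of the network average that starts at the exact inner maximizer. We use neither Danskin's theorem nor the Lipschitz continuity of the maximizer.
\item We show that \cite[Theorem~1]{liu} is false as printed, and we prove its conclusion with a corrected initial term and corrected step-sizes (Theorem~\ref{thm:1} and Remark~\ref{rem:diff}). The result for \algp{} takes a few more lines.
\end{itemize}

Section~\ref{sec:pre} sets up the problem and reviews earlier work. Section~\ref{sec:sol} recalls the algorithms and states the results. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. Appendices~\ref{app:lem} and~\ref{app:thm} contain the whole proof.

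\section{Preliminaries and related work}\label{sec:pre}

\subsection{Preliminaries of Decentralized Min-Max Optimization}

\textbf{1) Network Consensus Formulation:} There are $m$ agents, and agent $i$ holds $n$ differentiable functions $f_{ij}$. Together they solve
\[
\min_{x\in\X}\max_{y\in\Y}\;F(x,y)+h(x),\qquad F=\frac1m\sum_{i=1}^mF_i,\qquad F_i=\frac1n\sum_{j=1}^nf_{ij}.
\]
The sets $\X\subseteq\Rb^{p_1}$ and $\Y\subseteq\Rb^{p_2}$ are closed and convex, and $h$ is proper, closed and convex. We write $z=(x,y)$ and call $z$ \emph{feasible} if $x\in\X\cap\operatorname{dom}h$ and $y\in\Y$. Put
\[
y^*(x)=\arg\max_{y\in\Y}F(x,y),\qquad J(x)=F(x,y^*(x)),\qquad Q=J+h.
\]
Agent $i$ keeps a local copy $z_i$, and a bar denotes the average over agents. The agents communicate through a symmetric, doubly stochastic matrix $M$ supported on the network. We assume $\lambda:=\|M-\frac1m\mathbf 1\mathbf 1^\top\|_2<1$ and set $\delta=1-\lambda$.

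\smallskip\noindent
\textbf{2) Performance Measures:} Under constraints the gradient need not vanish at a solution. We therefore measure it, for a parameter $\tau>0$, by the gradient mapping
\[
\mathcal G(x)=\tau\Big(x-\arg\min_{x'\in\X}\big\{\ip{\nabla_xF(x,y^*(x))}{x'}+\tfrac\tau2\|x'-x\|^2+h(x')\big\}\Big).
\]
It equals $\nabla_xF(x,y^*(x))$ when $\X=\Rb^{p_1}$ and $h=0$. Random local copies are \emph{$\epsilon$-stationary} if
\[
\Eb\Big[\frac1m\sum_i\|z_i-\bar z\|^2+\|\bar y-y^*(\bar x)\|^2+\|\mathcal G(\bar x)\|^2\Big]\le\epsilon^2.
\]

\begin{defn}[Sample and Communication Complexities]
These count, respectively, the evaluations of some $\nabla f_{ij}$ and the rounds of exchange between neighbors used to reach an $\epsilon$-stationary point.
\end{defn}

\subsection{Related Work}

\textbf{1) Centralized NCX-SCV Min-Max Optimization:} Lin, Jin and Jordan~\cite{lin} analyzed two-timescale gradient descent ascent through a recursion for $\|y-y^*(x)\|^2$, and \cite{liu} follows that route. Yang, Kiyavash and He~\cite{yang} instead added a multiple of the inner gap $J-F$ to the outer objective. Our function $V$ is of their type. The estimate~\eqref{eq:eb} below is an inexact form of the classical error bound for strongly monotone problems~\cite{pang}. The variance estimate in Lemma~\ref{lem:net} is that of SARAH and SPIDER~\cite{sarah,spider}. Auxiliary trajectories are familiar from perturbed iterate analysis~\cite{mania}.

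\smallskip\noindent
\textbf{2) Decentralized Min-Max Optimization:} We know of no analysis of \alg{} other than~\cite{liu}, which uses eight lemmas and eleven upper bounds on the two step-sizes. The analysis closest to ours is that of DREAM by Chen, Ye and Luo~\cite{dream}, who already observed that the inner gap simplifies the decentralized theory. DREAM has no constraint or regularizer on $x$, and it mixes several times per iteration (Table~\ref{tab}). VRLM~\cite{vrlm} handles regularizers on both variables by a different algorithm with Lagrange multipliers, and its Lyapunov functions also use an inner gap. DGDA-VR~\cite{dgda} treats unconstrained problems with one mixing step.

The small-gain view of gradient tracking is due to Nedi\'c, Olshevsky and Shi~\cite{nos}. Errors summed over time appear in~\cite{xu,gtsarah}, and damped proximal steps with tracking in~\cite{sonata}. What we add is an arrangement of these tools in which a single feedback inequality remains. We prove every estimate that we use.

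\begin{table}[h]
\centering\small
\caption{Comparison of convergence proofs.}\label{tab}
\begin{tabular}{lccl}
\toprule
Analysis & Proximal step & Mixing steps & Terms in the potential besides the objective\\
\midrule
DREAM \cite{dream} & $y$ & several & inner gap, consensus, tracking, two variances\\
\alg{} \cite{liu} & $x$ and $y$ & one & inner distance, two consensus errors\\
\alg{}, this paper & $x$ and $y$ & one & inner gap\\
\bottomrule
\end{tabular}
\end{table}

\section{Solution Approach}\label{sec:sol}

We first recall the two algorithms of~\cite{liu}, with the $x$ and $y$ blocks stacked, and then state the results.

\subsection{The \alg{} Algorithm}

Fix $\tau,\alpha,\nu,\eta>0$, and let $D(x,y)=(\nu x,\eta y)$ and $q=\lceil\sqrt n\rceil$. Agent $i$ stores $z_{i,t}$, a gradient estimate $w_{i,t}$, and a tracker $g_{i,t}=(p_{i,t},d_{i,t})$. All agents start at one feasible point $z^0=(x^0,y^0)$, with $g_{i,0}=w_{i,0}$ given by Step~3.
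\begin{itemize}
\item \emph{Step 1 (Local Proximal Operations):} Compute $\tilde z_{i,t}=(\tilde x_{i,t},\tilde y_{i,t})$, where
\[
\tilde x_{i,t}=\arg\min_{x\in\X}\big\{\ip{p_{i,t}}{x}+\tfrac\tau2\|x-x_{i,t}\|^2+h(x)\big\},\qquad
\tilde y_{i,t}=\operatorname{proj}_{\Y}(y_{i,t}+\alpha d_{i,t}).
\]
\item \emph{Step 2 (Consensus Update):} Set $z_{i,t+1}=\sum_{i'}M_{ii'}z_{i',t}+s_{i,t}$, where $s_{i,t}=D(\tilde z_{i,t}-z_{i,t})$.
\item \emph{Step 3 (Local Gradient Estimate):} If $q$ divides $t$, set $w_{i,t}=\nabla F_i(z_{i,t})$. Otherwise draw a fresh uniform batch $\mathcal S_{i,t}$ of $q$ indices, with or without replacement, and set
\[
w_{i,t}=w_{i,t-1}+\frac1q\sum_{j\in\mathcal S_{i,t}}\big(\nabla f_{ij}(z_{i,t})-\nabla f_{ij}(z_{i,t-1})\big).
\]
\item \emph{Step 4 (Gradient Tracking):} For $t\ge1$, set $g_{i,t}=\sum_{i'}M_{ii'}g_{i',t-1}+w_{i,t}-w_{i,t-1}$.
\end{itemize}

\subsection{The \algp{} Algorithm}

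When $q$ divides $t$, \algp{} replaces $\nabla F_i(z_{i,t})$ by an average over a fresh uniform sample $\mathcal R_{i,t}$, drawn without replacement, of size
\begin{equation}\label{eq:batch}
|\mathcal R_{i,t}|=\Big\lceil\min\Big\{\frac{c_\gamma\sigma^2}{\gamma_t},\ \frac{c_\epsilon\sigma^2}{\epsilon},\ n\Big\}\Big\rceil,
\qquad \gamma_t=\frac1q\sum_{l=t-q}^{t-1}\sum_i\|\tilde x_{i,l}-\bar x_l\|^2.
\end{equation}
Here $\sigma^2$ is the variance bound below. We set $\gamma_0=0$ and omit the first entry of the minimum when $\gamma_t=0$. As in~\cite{liu}, the scalar $\gamma_t$ is taken to be available to the agents.

\subsection{Theoretical Results of the \alg{} and \algp{} Algorithms}

\begin{assum}[Global Objective]\label{as:1}
We have $Q^*:=\inf_{\X}Q>-\infty$, and $F(x,\cdot)$ is $\mu$-strongly concave on $\Y$ for each $x\in\X$.
\end{assum}

\begin{assum}[Lipschitz Smoothness]\label{as:2}
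Each $\nabla f_{ij}$ is $L$-Lipschitz, with $L\ge\mu$, on a set $\mathcal Z$ that contains $\X\times\Y$ and the local iterates.
\end{assum}

\begin{assum}[Bounded Variance, for \algp{} only]\label{as:3}
For some $\sigma>0$, all $i$ and all $z\in\mathcal Z$, we have $\frac1n\sum_j\|\nabla f_{ij}(z)-\nabla F_i(z)\|^2\le\sigma^2$.
\end{assum}

Unlike~\cite{liu}, we do not need each $F_i$ to be strongly concave. Smoothness at the local iterates is used tacitly in~\cite{liu}. If $\nu,\eta\le\min_iM_{ii}$, then Step~2 forms convex combinations, and $\mathcal Z=\X\times\Y$ suffices.

With $y_t^*=y^*(\bar x_t)$, the convergence metric of~\cite{liu} is
\[
\Mf_t=\Eb\Big[\sum_i\big(\|\tilde x_{i,t}-\bar x_t\|^2+\|x_{i,t}-\bar x_t\|^2+\|y_{i,t}-\bar y_t\|^2\big)+\|y_t^*-\bar y_t\|^2\Big].
\]
Let $\kappa=L/\mu$, and let $\zeta^2=\frac1m\sum_i\|\nabla F_i(z^0)-\nabla F(z^0)\|^2$ be the gradient disagreement at the starting point.

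\begin{thm}[Convergence of \alg]\label{thm:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\tau>0$ and $\alpha\le1/(4L)$, and suppose that
\begin{equation}\label{eq:steps}
\max\{\nu,\eta\}\le\frac{\delta}{10},\qquad \eta\alpha\le\frac{\delta^2}{100L},\qquad \frac\nu\tau\le\frac{\eta\alpha}{100\kappa^2}.
\end{equation}
Then for every $T\ge1$, \alg{} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\Mf_t\le\frac{\Delta}{CT},
\]
where
\[
\Delta=Q(x^0)-Q^*+\frac{\|y^0-y_0^*\|^2}{\alpha}+\frac{\eta\alpha\zeta^2}{\delta^2},\qquad
C=\frac1{750}\min\Big\{\frac{\nu\tau}m,\ \frac{\eta}{m\alpha},\ \eta\alpha\mu^2\Big\}.
\]
\end{thm}

\begin{thm}[Convergence of \algp]\label{thm:2}
Add Assumption~\ref{as:3} to the hypotheses of Theorem~\ref{thm:1}. If $\epsilon,c_\epsilon>0$ and $c_\gamma\ge K:=12\eta\alpha/(C\delta^2)$, then for every $T\ge1$, \algp{} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\Mf_t\le\frac{2\Delta}{CT}+\frac{K\epsilon}{c_\epsilon}.
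\]
\end{thm}

\begin{rem}[Relation to the original statement]\label{rem:diff}
The bound in \cite[Theorem~1]{liu} is a constant multiple of $(\mathfrak p_0-Q^*)/(T+1)$. There $\mathfrak p_0=Q(x^0)+\omega\|y^0-y_0^*\|^2$, with $\omega=4\nu L^2/(\beta\mu\eta^2)$ and an auxiliary parameter $\beta\le\min\{\tau/12,1/3\}$. Since
\[
\Delta\le\max\{1,(\alpha\omega)^{-1}\}\,\big(\mathfrak p_0-Q^*+\eta\alpha\zeta^2/\delta^2\big),
\]
Theorem~\ref{thm:1} gives a bound of that form with a term in $\zeta^2$ added. This term involves only the starting point, so it imposes no heterogeneity assumption. Section~\ref{sec:ex} shows that it cannot be dropped, and that the printed step-size conditions allow divergence. The term is lost in the proof of \cite[Lemma~3]{liu}, where $p_{i,t}$ is replaced by $\bar p_t$ in an inner product with $\tilde x_{i,t}-\bar x_t$. The explicit constants in both theorems, including the threshold for $c_\gamma$, are our own. We do not claim those printed in~\cite{liu}.
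\end{rem}

\begin{rem}[Size of the steps]
One admissible choice is $\tau=L$, $\alpha=1/(4L)$, $\eta=\delta^2/25$ and $\nu=10^{-4}\delta^2/\kappa^2$. It does not depend on $n$ or $T$. The effective inner step $\eta\alpha$ has no factor $1/\kappa$, whereas the conditions in \cite{liu} and \cite[Remark~4]{dgda} contain one.
\end{rem}

\begin{cor}\label{cor}
Under the hypotheses of the respective theorems, both algorithms reach an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ communication rounds. For \algp{}, we use $\epsilon^2$ in place of $\epsilon$ in~\eqref{eq:batch} and take $c_\epsilon$ to be a large enough constant. The sample complexity is $\mathcal O(m\sqrt n\,\epsilon^{-2})$, apart from the $mn$ evaluations that initialize \alg.
\end{cor}

\section{Analytical Examples}\label{sec:ex}

These examples explain the changes to the statement and are not used in the proof. They also show that no bound in~\eqref{eq:steps} can be relaxed, in general, by more than an absolute factor. Throughout, $n=1$, $h=0$, and $\X=\Y=\Rb$ unless stated otherwise.

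\smallskip\noindent
\textbf{1) The term in $\zeta$:} Let $m=2$, $F_{1,2}=\pm x-y^2/2$ and $z^0=0$. Then $\mathfrak p_0=Q^*=0$, but $\tilde x_{i,0}=\mp1/\tau$ and $\Mf_0=2/\tau^2$. So no multiple of $\mathfrak p_0-Q^*$ bounds the metric, whatever the step-sizes.

\smallskip\noindent
\textbf{2) The bound on $\eta\alpha$:} Split the agents into two equal groups and fix $\lambda\in(0,1)$. Let $M_{ii'}$ be $(1-\lambda)/m$ within a group and $(1+\lambda)/m$ across groups. Take $F_i=\pm y-y^2/2$ according to the group, so that $L=\mu=1$, and start at $0$. By symmetry $(y_{i,t},\tilde y_{i,t},d_{i,t})=\pm(y_t,\tilde y_t,d_t)$, where $y_0=0$, $d_0=1$ and
\[
y_{t+1}=-(\lambda+\eta)y_t+\eta\tilde y_t,\qquad d_{t+1}=-\lambda d_t-(y_{t+1}-y_t).
\]
Since $\tilde y_t=y_t+\alpha d_t$, the characteristic polynomial is $(\theta+\lambda)^2+\eta\alpha(\theta-1)$. If $\eta\alpha>\delta^2/2$, it is negative at $-1$ and positive at $1$. Its roots then satisfy $\theta_1<-1<\theta_2<1$, and $y_t=\eta\alpha(\theta_1^t-\theta_2^t)/(\theta_1-\theta_2)$ diverges exponentially.

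The conditions in~\cite{liu} allow every sufficiently small $\nu$ and, with $c_1=(1-\lambda^2)/(1+\lambda^2)$, every
\[
\eta\le\min\Big\{\frac18,\ \frac{c_1m\mu}{375\alpha L^2},\ \frac{15L^2}{\beta\mu\alpha^2c_1},\ \frac{3c_1^2m}{10(1+c_1)\mu\alpha}\Big\}.
\]
They therefore admit the divergent case $m=200$, $\lambda=0.9$, $\alpha=1/4$, $\eta=1/8$.

\smallskip\noindent
\textbf{3) The bounds on $\eta$ and $\nu$:} In the same example, take $\Y=[-\ell,\ell]$, any $\alpha>0$ and any $\eta>\delta$. Fix an integer $t_0>1/(\eta-\delta)$. As $\ell\to0$, we have $y_t\to0$ and $d_t\to(-\lambda)^t$ for each $t$. So for small $\ell$ we have $\tilde y_t=(-1)^t\ell$ for all $t<t_0$, and hence $|y_{t_0}|\ge t_0\eta\ell>c:=\eta\ell/(\eta-\delta)$. Since $|y_{t+1}|-c\ge(\lambda+\eta)(|y_t|-c)$ for all $t$, the iterates diverge. The case $\nu>\delta$ is the same, with $\X=[-\ell,\ell]$ and $F_i=x^2/2\mp x-y^2/2$.

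\smallskip\noindent
\textbf{4) The ratio $\kappa^2$:} Let $m=1$, $F=xy-\mu y^2/2$ with $\mu\le1$, $L=2$, and $z^0=(\mu,1)$. Then $\Delta=\mu/2$ and $\Mf_t=y_t^2/\tau^2+(y_t-x_t/\mu)^2$. With $a=\nu/\tau$ and $b=\eta\alpha$, the iteration is $x_{t+1}=x_t-ay_t$, $y_{t+1}=y_t+b(x_t-\mu y_t)$. The quantity $H_t=x_t^2/a+y_t^2/b$ obeys $H_{t+1}\ge H_t-2\mu y_t^2$. If $\sum_t\Mf_t$ is finite, then $H_t\to0$, and so
\[
\nu\tau\sum_{t\ge0}\Mf_t\ge a\sum_{t\ge0}y_t^2\ge\frac{a}{2\mu b}=\frac{\kappa^2a}{4b}\,\Delta.
\]
For fixed $a$ and small $\tau$ we have $750C=\nu\tau$. The bound of Theorem~\ref{thm:1} then fails if $a>3000b/\kappa^2$.

\section{Conclusion}\label{sec:con}

We proved the $\mathcal O(1/T)$ rate of \alg{} and the corresponding bound for \algp, with the corrections that the statements require. The proof separates a network estimate, which does not use the min-max structure, from a descent estimate, which does not use the mixing rate or the sampling scheme. Another mixing rule that preserves averages, or another gradient estimator, could be analyzed by replacing Lemma~\ref{lem:net}.

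\appendix

\section{Proof of Lemmas}\label{app:lem}

Both lemmas apply to both algorithms, under the hypotheses of Theorem~\ref{thm:1}. We fix $T$, put $b=\eta\alpha$, and use the following notation.
\begin{itemize}
\item For a random array $a=(a_{i,t})$, let $a^\perp_{i,t}=a_{i,t}-\bar a_t$ and
\[
\nn{a}^2=\frac1m\sum_{t=0}^{T-1}\sum_{i=1}^m\Eb\|a_{i,t}\|^2.
\]
A sequence with no agent index is treated as constant in $i$. This norm does not increase under $a\mapsto\bar a$, under $a\mapsto a^\perp$, or under a delay by one step with $0$ inserted at $t=0$. All norms below are finite, since there are finitely many sample paths up to time $T$.
\item Let $\|(x,y)\|_W^2=\nu\tau\|x\|^2+(\eta/\alpha)\|y\|^2$, and define $\ip{\cdot}{\cdot}_W$ and $\nn{\cdot}_W$ accordingly. The last condition in~\eqref{eq:steps} gives, for every vector $r=(r_x,r_y)$,
\begin{equation}\label{eq:W}
\|Dr\|\le\sqrt b\,\|r\|_W,\qquad \nu\|r_x\|\le\frac{\sqrt b}{10\kappa}\|r\|_W.
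\end{equation}
\item Let $\xi_{i,t}=w_{i,t}-\nabla F_i(z_{i,t})$ be the sampling error, and let $t'=q\lfloor t/q\rfloor$ be the latest restart time. Put $\rho=\nn{(\xi_{i,t'})_{i,t}}$. For \alg{} we have $\rho=0$.
\end{itemize}

\subsection{The Network}

\begin{lem}[Errors Are Bounded by Steps]\label{lem:net}
We have
\[
\nn{z^\perp}_W\le\frac{\nn{s}_W}{\delta},\qquad
\nn{g-\nabla F(\bar z)}\le\frac{9L}{\delta^2}\nn{s}+\frac{\zeta+3\rho}{\delta}.
\]
\end{lem}

\begin{proof}
Suppose that $a_t=Ma_{t-1}+k_t$ with $a_{-1}=0$, where $M$ acts on the agent index. Then $\nn{a^\perp}\le\lambda\nn{a^\perp}+\nn{k^\perp}$, that is,
\begin{equation}\label{eq:mix}
\nn{a^\perp}\le\nn{k^\perp}/\delta.
\end{equation}
The same holds for $\nn{\cdot}_W$. Since $z_0^\perp=0$, Step~2 gives $\nn{z^\perp}\le\nn{s}/\delta$ in both norms. The increments $\dot z_t:=z_{t+1}-z_t=(M-I)z_t^\perp+s_t$ therefore satisfy
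\[
\nn{\dot z}\le(1+\lambda)\nn{s}/\delta+\nn{s}=2\nn{s}/\delta.
\]

If $t\ne t'$, then $\xi_{i,t}-\xi_{i,t-1}$ is a centered mean of $q$ samples. Given the past, it has mean zero and second moment at most $L^2\|\dot z_{i,t-1}\|^2/q$. Hence
\[
\Eb\|\xi_{i,t}\|^2\le\Eb\|\xi_{i,t'}\|^2+\frac{L^2}q\sum_{l=t'}^{t-1}\Eb\|\dot z_{i,l}\|^2.
\]
Each $l$ occurs for at most $q$ values of $t$, so summing gives $\nn{\xi}\le\rho+L\nn{\dot z}$.

Now apply~\eqref{eq:mix} to Step~4, with $k_0=w_0$ and $k_t=w_t-w_{t-1}$. Writing $w_{i,t}=\nabla F_i(z_{i,t})+\xi_{i,t}$ gives $\delta\nn{g^\perp}\le\zeta+L\nn{\dot z}+2\nn{\xi}$. Averaging Step~4 gives $\bar g=\bar w$. Therefore
\[
\nn{g-\nabla F(\bar z)}\le\nn{g^\perp}+\nn{\xi}+L\nn{z^\perp}
\le\frac{\zeta+3\rho+4L\nn{\dot z}+L\nn{s}}{\delta}
\le\frac{\zeta+3\rho}\delta+\frac{9L}{\delta^2}\nn{s}.\qedhere
\]
\end{proof}

\subsection{The Descent Step}

The network average satisfies $\bar z_{t+1}=\bar z_t+\frac1m\sum_iD(\tilde z_{i,t}-\bar z_t)$. We run the same recursion from the exact inner maximizer:
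\[
\hat z_0=(x^0,y_0^*),\qquad \hat z_{t+1}=\hat z_t+\frac1m\sum_iDr_{i,t},\qquad r_{i,t}=\tilde z_{i,t}-\hat z_t.
\]
Both sequences are feasible, because each block is updated by a convex combination. Subtracting the recursions gives
\begin{equation}\label{eq:shadow}
\hat x_t=\bar x_t,\qquad \bar y_t-\hat y_t=(1-\eta)^t(y^0-y_0^*).
\end{equation}
Define the potential and the total error of agent $i$ by
\[
V(z)=Q(x)+J(x)-F(x,y),\qquad e_{i,t}=\|z_{i,t}-\hat z_t\|_W+\sqrt b\,\|g_{i,t}-\nabla F(\hat z_t)\|.
\]
Then $V\ge Q^*$ at feasible points, and the choice of $\hat z_0$ makes $V(\hat z_0)=Q(x^0)$.

\begin{lem}[Descent Inequality]\label{lem:desc}
On every sample path, for all $i$ and $t$,
\begin{align}
\mu\sqrt b\,\|\hat y_t-y_t^*\|&\le\tfrac32\|r_{i,t}\|_W+e_{i,t},\label{eq:eb}\\
V(\hat z_{t+1})-V(\hat z_t)&\le\frac1m\sum_i\Big(e_{i,t}^2-\tfrac14\|r_{i,t}\|_W^2\Big).\label{eq:desc}
\end{align}
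\end{lem}

\begin{proof}
We drop the indices $i$ and $t$. The optimality conditions for $\tilde x$, $\tilde y$ and $y^*$ say that, for all feasible $(x',y')$,
\begin{align}
\ip{p+\tau(\tilde x-x)}{\tilde x-x'}+h(\tilde x)-h(x')&\le0,\label{eq:ox}\\
\ip{-d+(\tilde y-y)/\alpha}{\tilde y-y'}&\le0,\label{eq:oy}\\
\ip{\nabla_yF(\hat x,y^*)}{y'-y^*}&\le0.\label{eq:os}
\end{align}

\emph{Proof of~\eqref{eq:eb}.} Strong concavity, \eqref{eq:os} at $y'=\tilde y$, and~\eqref{eq:oy} at $y'=y^*$ give
\[
\mu\|y^*-\tilde y\|^2\le\ip{\nabla_yF(\hat x,\tilde y)}{y^*-\tilde y}
\le\ip{\nabla_yF(\hat x,\tilde y)-d+(\tilde y-y)/\alpha}{y^*-\tilde y}.
\]
The first vector in the last inner product has norm at most $(L+1/\alpha)\|r_y\|+e/\sqrt b$. Hence
\[
\mu\|\hat y-y^*\|\le(\mu+L+1/\alpha)\|r_y\|+e/\sqrt b.
\]
Multiply by $\sqrt b$, and use $\mu+L\le1/(2\alpha)$ and $\sqrt b\,\|r_y\|/\alpha\le\|r\|_W$.

\emph{Proof of~\eqref{eq:desc}.} Let $k=(k_x,k_y)$ be such that $\hat z+k$ is feasible, and put $y'=y^*(\hat x+k_x)$. We use smoothness, then strong concavity with~\eqref{eq:os}, and then maximize over $\|y'-y^*\|$:
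\begin{align*}
J(\hat x+k_x)&\le F(\hat x,y')+\ip{\nabla_xF(\hat z)}{k_x}+L\|y'-\hat y\|\|k_x\|+\tfrac L2\|k_x\|^2\\
&\le J(\hat x)-\tfrac\mu2\|y'-y^*\|^2+\ip{\nabla_xF(\hat z)}{k_x}+L\big(\|y'-y^*\|+\|\hat y-y^*\|\big)\|k_x\|+\tfrac L2\|k_x\|^2\\
&\le J(\hat x)+\ip{\nabla_xF(\hat z)}{k_x}+L\|\hat y-y^*\|\|k_x\|+L\kappa\|k_x\|^2.
\end{align*}
Since $V=2J-F+h$ and $F$ is $L$-smooth, it follows that $V(\hat z+k)-V(\hat z)\le A(k)+B(k)$, where
\begin{align*}
A(k)&=\ip{\nabla_xF(\hat z)}{k_x}-\ip{\nabla_yF(\hat z)}{k_y}+h(\hat x+k_x)-h(\hat x),\\
B(k)&=2L\|\hat y-y^*\|\|k_x\|+2L\kappa\|k_x\|^2+\tfrac L2\|k\|^2.
\end{align*}
The function $A+B$ is convex, and $\hat z_{t+1}-\hat z_t$ is the average of the vectors $Dr_{i,t}$. So it suffices to bound $A(Dr)+B(Dr)$ for one agent.

Add $\nu$ times~\eqref{eq:ox} to $\eta$ times~\eqref{eq:oy}, both at $(x',y')=\hat z$. By convexity, $h(\hat x+\nu r_x)-h(\hat x)\le\nu(h(\tilde x)-h(\hat x))$. With $\tilde z-z=r-(z-\hat z)$ and~\eqref{eq:W}, we get
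\[
A(Dr)\le-\ip{\tilde z-z}{r}_W+\|g-\nabla F(\hat z)\|\,\|Dr\|\le-\|r\|_W^2+e\|r\|_W.
\]
By~\eqref{eq:W}, \eqref{eq:eb} and $Lb\le0.01$,
\[
B(Dr)\le\tfrac15\mu\sqrt b\,\|\hat y-y^*\|\,\|r\|_W+Lb\|r\|_W^2\le0.31\|r\|_W^2+0.2\,e\|r\|_W.
\]
Since $1.2\,e\|r\|_W\le e^2+0.36\|r\|_W^2$, the sum is at most $e^2-\frac14\|r\|_W^2$.
\end{proof}

\section{Proof of Theorems~\ref{thm:1} and~\ref{thm:2} and Corollary~\ref{cor}}\label{app:thm}

Put $R=\nn{r}_W$, $E=\nn{e}$, $\Delta_Q=Q(x^0)-Q^*$ and $Y_0=\|y^0-y_0^*\|$. Summing~\eqref{eq:desc} over $t<T$ bounds the steps by the errors:
\begin{equation}\label{eq:R}
R^2\le4\Delta_Q+4E^2.
\end{equation}
Conversely, $\nn{\tilde z-z}_W\le R+E$, so $\nn{s}_W\le\frac\delta{10}(R+E)$ and $\nn{s}\le\sqrt b\,(R+E)$. By~\eqref{eq:shadow}, $\nn{\bar y-\hat y}\le Y_0/\sqrt\eta$. The triangle inequality, Lemma~\ref{lem:net} and $9Lb/\delta^2\le1/10$ now give
\[
E\le\nn{z^\perp}_W+\sqrt b\,\nn{g-\nabla F(\bar z)}+\frac{(1+\alpha L)Y_0}{\sqrt\alpha}\le\frac{R+E}5+\Gamma,
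\qquad \Gamma:=\frac{5Y_0}{4\sqrt\alpha}+\frac{\sqrt b\,(\zeta+3\rho)}\delta.
\]
Thus $4E\le R+5\Gamma$, and $16E^2\le2R^2+50\Gamma^2$. With~\eqref{eq:R}, this yields $E^2\le\Delta_Q+\frac{25}4\Gamma^2$. Using $(u_1+u_2+u_3)^2\le3(u_1^2+u_2^2+u_3^2)$ for $\Gamma^2$, we obtain
\begin{equation}\label{eq:RE}
R^2+E^2\le9\Delta_Q+32\Gamma^2\le150\big(\Delta+6b\rho^2/\delta^2\big).
\end{equation}

It remains to read off the metric. We have $\tilde x_{i,t}-\bar x_t=(r_{i,t})_x$ and $\nn{z^\perp}_W\le\nn{z-\hat z}_W\le E$. So the first three terms of $\Mf_t$, summed over $t<T$, are at most $m(R^2+E^2)/\min\{\nu\tau,\eta/\alpha\}$. For the fourth term, $\mu\sqrt b\,\nn{\bar y-\hat y}=\alpha\mu\nn{\bar z-\hat z}_W\le E/4$, so~\eqref{eq:eb} gives
\[
b\mu^2\nn{\bar y-y^*}^2\le\big(\tfrac32R+\tfrac54E\big)^2\le4(R^2+E^2).
\]
Hence $750C\sum_{t<T}\Mf_t\le5(R^2+E^2)$, and~\eqref{eq:RE} gives
\begin{equation}\label{eq:master}
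C\sum_{t<T}\Mf_t\le\Delta+6b\rho^2/\delta^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
This is~\eqref{eq:master} with $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
At a restart time $t'$, the batch size is determined by the past. The conditional second moment of $\xi_{i,t'}$ is at most $\sigma^2/|\mathcal R_{i,t'}|$, and it is zero if $|\mathcal R_{i,t'}|=n$. So~\eqref{eq:batch} gives $\Eb\|\xi_{i,t'}\|^2\le\Eb\gamma_{t'}/c_\gamma+\epsilon/c_\epsilon$. Each restart serves at most $q$ iterations, and $q\,\Eb\gamma_{t'}$ is at most the sum of $\Mf_l$ over the preceding $q$ iterations. Therefore
\begin{equation}\label{eq:rho}
\rho^2\le\frac1{c_\gamma}\sum_{t<T}\Mf_t+\frac{T\epsilon}{c_\epsilon}.
\end{equation}
Inequality~\eqref{eq:master} reads $\sum_{t<T}\Mf_t\le\Delta/C+K\rho^2/2$. Substitute~\eqref{eq:rho}, use $c_\gamma\ge K$, and move $\frac12\sum_{t<T}\Mf_t$ to the left.
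\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The proximal map is nonexpansive, so for every $i$,
\[
\|\mathcal G(\bar x_t)\|\le\tau\|\tilde x_{i,t}-\bar x_t\|+\tau\|x_{i,t}-\bar x_t\|+\|p_{i,t}-\nabla_xF(\hat z_t)\|+L\|\hat y_t-y_t^*\|.
\]
By~\eqref{eq:steps} and~\eqref{eq:eb}, this gives $\sqrt{\nu/\tau}\,\|\mathcal G(\bar x_t)\|\le1.15\,(\|r_{i,t}\|_W+e_{i,t})$. Hence $\sum_{t<T}\Eb\|\mathcal G(\bar x_t)\|^2\le3(\tau/\nu)(R^2+E^2)$.

Return the iterate at a uniformly random time $t<T$. By the two theorems, \eqref{eq:RE} and~\eqref{eq:rho}, its expected stationarity error is $\mathcal O(1/T)$ for \alg{} and $\mathcal O(1/T+\epsilon^2/c_\epsilon)$ for \algp. So $T=\mathcal O(\epsilon^{-2})$ iterations suffice, each with one exchange of $(z_{i,t},g_{i,t})$. After initialization, each agent evaluates at most $nT/q+2qT\le3qT$ gradients. Initialization costs $n$ evaluations per agent for \alg, and at most $\lceil c_\epsilon\sigma^2\epsilon^{-2}\rceil$ for \algp.
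\end{proof}

\end{document}
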